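# Which Convex Shapes Deadlock? Control Barrier Functions for Translating Robots in Open Space

Claude

*Autonomous unpublished manuscript*

**Abstract.** Control barrier functions (CBFs) can enforce collision avoidance between exact convex shapes, and one motivation for using exact shapes is to reduce deadlock. We determine how deadlock depends on shape for velocity-controlled robots that translate in obstacle-free space, are steered proportionally toward widely spaced goals, and share a centralized CBF quadratic program. For a smooth, strongly convex shape $K\subset\mathbb R^d$, $d\ge2$, we prove a dichotomy. If $K-K$ has a continuous linear symmetry, then an arbitrarily small random perturbation almost surely brings a team of any size to a correspondingly small neighborhood of any generic, sufficiently spread goals. For every other shape, some finite team of identical robots has an exponentially stable deadlock for an open set of goal patterns. This deadlock persists however far apart the goals are, and it withstands perturbations proportional to their spacing. The proof rests on a geometric theorem: translates of $K$ admit a finite, infinitesimally rigid packing if and only if $K-K$ has no continuous linear symmetry. In the plane, four scaled copies of any centrally symmetric shape in this class other than an ellipse already suffice.

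## 1. Introduction

A CBF quadratic program (CBF-QP) modifies a nominal input as little as possible while limiting the rate at which robots approach each other. It guarantees safety, but the robots may stop before reaching their goals. Thirugnanam, Zeng and Sreenath [17] showed that this filter can run in real time on exact strongly convex shapes. They were motivated in part by the deadlocks that overapproximation causes.

A smaller shape certainly opens more passages between obstacles. We study the complementary situation, in which there are no obstacles and the goals are far apart, so that lack of room cannot explain a deadlock. For robots with fixed attitude, the effect of overapproximation is then reversed. Exact shapes lock together unless a symmetry prevents it, and replacing them by an enclosing ellipsoid or solid of revolution removes these deadlocks.

### 1.1. Related work and contributions

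#### 1.1.1. CBFs for convex regions

The CBF-QP was developed in [2] and applied to robot teams in [18]. The minimum distance between convex bodies serves as the barrier in [17, 6]. With several constraints, the optimal input need not be Lipschitz [13]. As in [17], we therefore do not assume that closed-loop trajectories are unique.

#### 1.1.2. Deadlock under CBF-based control

CBF-QPs can create undesired stable equilibria [14]. For a single robot near a convex obstacle, curvature conditions rule out stable equilibria of related reactive controllers [3]. For discs, deadlock is described as a balance of contact forces in [10], and liveness is linked to the instability of equilibria in [11]. Deadlocks can be addressed by perturbing the controller [18] or by coupling additional barriers [15]. For a gradient nominal input, the closed loop is the safe gradient flow of [1], whose equilibria are Karush–Kuhn–Tucker (KKT) points. These works do not identify the shapes for which a team can have stable deadlocks.

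Our *first contribution* is this classification, for translating robots with widely spaced goals, in every dimension $d\ge 2$ (Theorem 5.3).

#### 1.1.3. Rigidity of packings

The connection between jamming and infinitesimal rigidity is classical for balls [7]. Rigidity in non-Euclidean norms was developed in [12, 8] for frameworks whose bars have arbitrary lengths. The closest result to ours is due to Dewar [9]. For a comeagre set of centrally symmetric planar bodies, he realizes every $(2,2)$-sparse planar graph by a stress-free packing of scaled copies. In particular, four scaled copies of a generic planar body can be rigid.

Our *second contribution* constructs rigid packings of *equal* copies of *every* smooth, strongly convex body whose difference body has no continuous symmetry (Theorem 4.5). We also show that ellipses are the only exceptions, in this class, to Dewar's four-body statement (Theorem 4.6). Two ideas are borrowed: moving in a straight line along a flex opens contacts [7], and a densest lattice packing must have many contacts [16].

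### 1.2. Notation

The Euclidean norm is $|\cdot|$, and $\|\cdot\|$ is the norm defined by the robot shape. A configuration is $p=(p_1,\dots,p_N)\in(\mathbb R^d)^N$. The projection $\Pi$ subtracts the centroid from each $p_i$. A pair of robots is written $e=ij$. Positive constants $c,C$ may change from line to line.

### 1.3. Paper structure

Section 2 states the problem and summarizes the results, and Section 3 collects background. Section 4 constructs rigid packings. Section 5 uses them to classify deadlocks, Section 6 gives examples, and Section 7 concludes. The longer proofs are in the appendices.

## 2. Problem description and outline of main results

### 2.1. Problem description

**Assumption 2.1 (Shape).** The convex body $K\subset\mathbb R^d$, $d\ge2$, has a $C^2$ boundary with positive curvature.

This assumption holds throughout. The difference body $B=K-K$ has the same regularity and is the unit ball of a norm $\|\cdot\|$. The robots $p_i+K$ and $p_j+K$ overlap exactly when $\|p_i-p_j\|<1$.

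A *team* is a list of radii $r_1,\dots,r_N>0$, and a *sub-team* is a sublist with at least two members. *Identical robots* have $r_i=1/2$. When $K=-K$, other radii describe the scaled copies $p_i+2r_iK$. The safe set is
$$\mathcal S=\{p:\ \|p_i-p_j\|\ge r_i+r_j\ \text{ for all } i\ne j\}.$$
The minimum distance $h_{ij}(p)$ between two robots is the Euclidean distance from $p_i-p_j$ to $(r_i+r_j)B$. For a gain $\alpha>0$ and a nominal velocity $k$, the CBF-QP is
$$u(p,k)=\operatorname*{argmin}_u\ |u-k|^2\quad\text{s.t.}\quad \nabla h_e(p)\cdot u\ge-\alpha h_e(p)\ \text{ for all pairs } e. \tag{2.1}$$
Away from contact, this is the squared-distance constraint of [17] with gain $2\alpha$.

The goals are $Lg$, where $g\in(\mathbb R^d)^N$ is a *pattern* and $L$ is a large scale. The closed loop with perturbation $w$ is
$$\dot p=u\bigl(p,\ Lg-p+w(t)\bigr),\qquad p(0)\in\mathcal S. \tag{2.2}$$
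A *deadlock* is an equilibrium $p\neq Lg$ for $w=0$. A pattern is *generic* if distinct nonempty sets of robots have distinct goal centroids. Generic patterns form an open set of full measure.

An *$\varepsilon$-dither* equals $w_j$ on $[j,j+\tau_j)$ and $0$ on $[j+\tau_j,j+1)$, for $j=0,1,\dots$. The pairs $(w_j,\tau_j)$ are independent and uniform on $\{|w|\le\varepsilon\}\times[0,1]$. If solutions are not unique, they may be selected in any way that does not anticipate the dither.

**Definition 2.2 (Escape).** A team *escapes deadlock* if every generic pattern has a scale $L_0$ such that, for all $L\ge L_0$:

1. no deadlock is asymptotically stable;
2. for every $\varepsilon\in(0,1]$ and every initial state, each solution driven by the $\varepsilon$-dither almost surely satisfies $|p(t)-Lg|\le\varepsilon$ for all large $t$.

**Definition 2.3 (Trap).** A configuration $\bar p\in\mathcal S$ is a *trap* if there are a nonempty open set $\mathcal G$ of patterns and constants $c,L_0>0$ with the following property. For $g\in\mathcal G$, $L\ge L_0$ and any measurable $w$ with $|w(t)|\le cL$, every solution with $|\Pi(p(0)-\bar p)|\le c$ satisfies
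$$|\Pi(p(t)-\bar p)|\le e^{-\alpha t/2}\,|\Pi(p(0)-\bar p)|.$$

The constraints are translation invariant, so the filter does not alter the velocity of the centroid. For $w=0$, a trap centered at the centroid of the goals is therefore a locally exponentially stable equilibrium. Its basin contains an open set of strictly collision-free states.

### 2.2. Outline of the main results

We say that $B$ has a *continuous symmetry* if infinitely many linear maps carry $B$ onto itself. In the plane, this means that $B$ is an ellipse. In $\mathbb R^3$, it means that $B$ is a linear image of a solid of revolution.

1. *(Rigid packings, Theorem 4.5.)* Identical robots admit a finite rigid packing if and only if $B$ has no continuous symmetry.
2. *(Rigidity decides deadlock, Theorems 5.1 and 5.2.)* Every rigid packing is a trap. A team escapes deadlock if none of its sub-teams has a rigid packing.
3. *(Dichotomy, Theorem 5.3.)* If $B$ has a continuous symmetry, every team escapes deadlock. Otherwise, some team of identical robots has a trap.

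## 3. Background

### 3.1. The closed-loop system

As a signed distance, $h_e$ is $C^2$ on a neighborhood of $\mathcal S$. Dilation separates every pair:
$$\nabla h_e(p)\cdot p\ge c\quad\text{on }\mathcal S. \tag{3.1}$$
Hence (2.1) is strictly feasible and $u(p,k)$ is continuous. Since $u=u(p,k)$ is a projection,
$$(k-u)\cdot(\bar u-u)\le0\quad\text{for every feasible }\bar u. \tag{3.2}$$
Taking $\bar u=0$ gives $|u|\le|k|$. Solutions of (2.2) therefore exist for all $t\ge0$, and they satisfy $h_e(p(t))\ge e^{-\alpha t}h_e(p(0))$.

### 3.2. Normals and symmetries

Let $n(z)$ be the gradient of $\|\cdot\|$ at $z\ne0$. Then $n(z)\cdot z=\|z\|$, and $n(z)\cdot y\le\|y\|$ for all $y$. Every direction occurs as a normal, and nonparallel vectors have independent normals. Strict convexity gives
$$a\ne0,\quad n(z)\cdot a=0\quad\Longrightarrow\quad\|z+a\|>\|z\|. \tag{3.3}$$
For a $d\times d$ matrix $X$, put $\ell_z(X)=n(z)\cdot Xz$. The linear symmetries of $B$ form a compact Lie group, whose Lie algebra is the common kernel of the functionals $\ell_z$. Thus *$B$ has no continuous symmetry exactly when the $\ell_z$ with $\|z\|=1$ span the dual of the matrix space.*

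### 3.3. Packings and flexes

A *packing* is a point $p\in\mathcal S$, and its *contacts* are the pairs with $h_e(p)=0$. A *flex* is a velocity $v$ such that
$$n(p_i-p_j)\cdot(v_i-v_j)=0\quad\text{for every contact } ij.$$
Equivalently, $\nabla h_e(p)\cdot v=0$ for every contact. For a flex and a contact, positive curvature gives
$$D^2h_{ij}(p)[v,v]\ge c\,|v_i-v_j|^2. \tag{3.4}$$

**Definition 3.1 (Rigid packing).** A packing of at least two robots is *rigid* if its only flexes are the translations $v_1=\dots=v_N$.

Rigidity here is infinitesimal, and there is no container. A packing of Euclidean balls is never rigid in this sense, because it can rotate.

## 4. Rigid packings of strongly convex bodies

We first build a rigid periodic framework in which overlaps are ignored. We then turn it into a finite packing.

### 4.1. Periodic frameworks

**Definition 4.1 (Periodic framework).** A *periodic framework* consists of a free abelian group $\Gamma$ of finite rank, a homomorphism $\Phi:\Gamma\to\mathbb R^d$, and a finite set $S=-S\subset\Gamma$ with $\|\Phi s\|=1$ for $s\in S$. Write $n_s=n(\Phi s)$. A *flex on $D\subset\Gamma$* is a map $v:D\to\mathbb R^d$ such that
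$$n_s\cdot\bigl(v(x+s)-v(x)\bigr)=0\quad\text{whenever } s\in S\text{ and }x,x+s\in D. \tag{4.1}$$
The framework is *braced* if, for every nonzero linear form $\xi$ on $\Gamma\otimes\mathbb R$, the normals $n_s$ with $\xi(s)\ne0$ span $\mathbb R^d$.

A *packing lattice* is a lattice $\Lambda\subset\mathbb R^d$ whose nonzero vectors have norm at least $1$. It is a periodic framework with $\Phi$ the inclusion and $S=E(\Lambda)$, the set of its unit vectors. It is braced exactly when no rank-one matrix is annihilated by all $\ell_e$, $e\in E(\Lambda)$.

**Lemma 4.2 (Extension of flexes).** *Consider a braced framework, and fix a Euclidean norm on $\Gamma\otimes\mathbb R$. The flexes on $\Gamma$ form a finite-dimensional space. There is $R_0$ such that every flex on the points of a closed ball of radius at least $R_0$ extends uniquely to $\Gamma$.*

*Proof.* By compactness, there is $\delta>0$ such that $\{n_s:\xi\cdot s\ge\delta\}$ spans $\mathbb R^d$ for every unit $\xi$. If $x$ is farther than some $R_1$ from a center $o$, the neighbors $x-s$ with $(x-o)\cdot s\ge\delta|x-o|$ are strictly closer to $o$. They determine $v(x)$ through (4.1). A flex on a ball, or on $\Gamma$, is thus determined by its values on the concentric ball of radius $R_1$.

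For balls about $0$ of radius at least $R_1$, the dimension of the flex space is therefore nonincreasing in the radius. It is constant beyond some $R_2$, and flexes on these larger balls extend uniquely to $\Gamma$.

Let $\varrho$ be the covering radius of $\Gamma$. Take $R_2\ge R_1+\varrho$ and $R_0=R_2+\varrho$. Given a flex on a ball of radius at least $R_0$ about $o$, extend it from the ball of radius $R_2$ about the lattice point nearest to $o$. The extension agrees with the given flex within distance $R_1$ of $o$, and hence on the whole ball. ∎

For a braced packing lattice, put $R=R_0+1$. A *grain* consists of the points of a translate of the lattice that lie within Euclidean distance $R$ of a compact connected set, its *skeleton*. Two balls of radius $R$ with centers within distance $1$ share a ball of radius $R_0$. Hence **every flex of a grain extends uniquely to its lattice translate**.

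**Lemma 4.3 (A lattice without linear flexes).** *Suppose that $B$ has no continuous symmetry, and let $\delta>0$. There are a braced packing lattice $\Lambda$ and a lattice $\Lambda'\supset\Lambda$ such that:*

1. *$\Lambda'$ has a basis $b_1,\dots,b_d$ with $\sum_i|b_i|\le\delta$;*
2. *the functionals $\ell_z$ with $z\in\Lambda'$ and $\|z\|=1$ span the dual of the matrix space.*

*Proof.* See Appendix A. ∎

**Lemma 4.4 (A rigid periodic framework).** *Suppose that $B$ has no continuous symmetry. There is a braced framework $(\Gamma,\Phi,S)$ whose flexes are all constant. Moreover, $\Gamma$ contains a braced packing lattice $\L\Lambda$ as a subgroup, $\Phi$ is the inclusion on $\Lambda$, and $E(\Lambda)\subset S$.*

*Proof.* See Appendix B. ∎

### 4.2. Finite packings

**Theorem 4.5 (Rigid packings).** *If $B$ has a continuous symmetry, then no team has a rigid packing. Otherwise, some finite team of identical robots has one.*

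*Proof.* Let $X\ne0$ satisfy $n(z)\cdot Xz=0$ for all $z\neq0$. Then $v_i=Xp_i$ is a flex of any packing. It is a translation only if $Xz=0$ for all differences $z=p_i-p_j$. Differentiating the identity gives
$$X^\top n(z)+Dn(z)\,Xz=0.$$
In the exceptional case, every contact normal is therefore orthogonal to the range of $X$. Moving a single robot along that range is then a flex other than a translation.

The converse is proved in Appendix C. For $d\ge3$, each of finitely many cosets of $\Lambda$ in $\Gamma$ is represented by a grain, and selected edges between cosets become contacts between grains. ∎

This construction gives no useful bound on the number of robots. In the plane, allowing different sizes reduces the number to four.

**Theorem 4.6 (Four robots).** *If $d=2$ and $B$ is not an ellipse, then some team of four robots, with suitable radii, has a rigid packing.*

*Proof.* See Appendix D. ∎

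## 5. Main result: Deadlock is decided by symmetry

**Theorem 5.1 (Trapping).** *Every rigid packing is a trap.*

*Proof.* Let $\bar p$ be rigid. By translation invariance, we may work in the range of $\Pi$. Put $x=p-\bar p$. Let $A(p)$ have the rows $\nabla h_e(p)$, where $e$ runs over the contacts of $\bar p$. On the range of $\Pi$, this matrix is uniformly injective for small $x$.

Let $\mathcal G$ consist of the patterns with $\Pi g$ close to $-A(\bar p)^\top\mathbf 1$. For large $L$, small $x$ and small $|w|/L$, the centered nominal velocity can be written as
$$k=-A(p)^\top\lambda,\qquad L/2\le\lambda_e\le2L.$$
Set $\bar u=-\alpha x+C_1|x|^2p$. By Taylor's formula and (3.1), a large fixed $C_1$ gives
$$0\le a_e:=\nabla h_e\cdot\bar u+\alpha h_e\le C|x|^2$$
for the contacts of $\bar p$. The other constraints have positive slack, so $\bar u$ is feasible for small $x$.

Put $b_e=\nabla h_e\cdot u+\alpha h_e\ge0$. By (3.2),
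$$\lambda\cdot(b-a)=k\cdot(\bar u-u)\le u\cdot(\bar u-u)\le|\bar u|\,|u-\bar u|.$$
Since $A(p)(u-\bar u)=b-a$, we obtain
$$|u-\bar u|\le C\sum_e(a_e+b_e)\le C|x|^2+CL^{-1}|\bar u|\,|u-\bar u|.$$
The last term can be absorbed on the left. Thus $\dot x=-\alpha x+O(|x|^2)$, uniformly in $g$, $L$ and $w$. ∎

**Theorem 5.2 (Escape).** *A team escapes deadlock if none of its sub-teams has a rigid packing.*

*Proof.* See Appendix E. ∎

**Theorem 5.3 (Shape dichotomy).** *Consider (2.2) under Assumption 2.1, with any gain $\alpha>0$.*

1. *If $B$ has a continuous symmetry, every team escapes deadlock.*
2. *Otherwise, there is $N_0$ such that the team of $N_0$ identical robots has a trap. There is also $c>0$ with the following property. For $N\ge N_0$ identical robots and a standard Gaussian pattern, with probability at least $1-e^{-cN}$, a locally exponentially stable deadlock exists for all large $L$.*
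3. *Every team of fewer than $2d$ robots escapes deadlock. If $d=2$ and $B$ is not an ellipse, some team of four robots with suitable radii has a trap.*

*Proof.* Part 1 and the first claim of Part 2 follow from Theorems 4.5, 5.1 and 5.2.

For the Gaussian claim, form $\lfloor N/N_0\rfloor$ disjoint groups. Their patterns lie in $\mathcal G$ independently, each with the same positive probability. If one does, center its trap at its goal centroid, and put all other robots at their goals. Almost surely, the trap and the other robots are at mutual distances of order $L$. The constraints between them are then inactive near this equilibrium, which is therefore exponentially stable.

A rigid packing of $m\ge2$ robots needs at least $d(m-1)$ contacts and has at most $m(m-1)/2$. Hence $m\ge2d$. Part 3 now follows from Theorems 5.2, 4.6 and 5.1. ∎

**Remark 5.4 (Turning rules).** The proof of Theorem 5.1 uses only that $\Pi k/L$ stays near $-A(\bar p)^\top\mathbf 1$. Rotating every robot's nominal velocity by the same fixed rotation therefore leaves the trap in place and only rotates $\mathcal G$.

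## 6. Examples

### 6.1. Example 1: A quadrotor shape

The quadrotor region in [17], at a fixed attitude, is
$$K=\{z:\ |z_1|^{2.5}+|z_2|^{2.5}+|z_3/0.4|^{2.5}+10^{-2}|z|^2\le0.3\}.$$
It satisfies Assumption 2.1, and $B=2K$. Its boundary fails to be $C^3$ exactly on the coordinate planes. A one-parameter symmetry group must preserve each of these planes, so it is diagonal. Being bounded, it is trivial. Some team of identical copies of $K$ therefore has a trap.

Now replace the first two terms by $2^{-1/4}(z_1^2+z_2^2)^{5/4}$. The result is a solid of revolution that contains $K$. It lies inside the body obtained by stretching $K$ horizontally by $2^{1/10}<1.08$. With this overapproximation, every team escapes deadlock.

### 6.2. Example 2: Bodies of constant width

If $K$ satisfies Assumption 2.1 and has constant width, then $B$ is a Euclidean ball. Identical robots of this shape escape deadlock even when $K$ itself has no symmetry. In the plane, the shapes for which all identical teams escape are exactly the linear images of these bodies.

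## 7. Conclusion

For smooth, strongly convex robots translating in open space, the symmetry group of $K-K$ decides whether stable deadlocks persist as generic goals are spread apart. This gives a reason, beyond computational cost, to use safe regions with an axis of revolution.

The results concern the centralized filter with velocity inputs, fixed attitudes and no obstacles. Convergence is proved with an arbitrarily small dither, and almost global convergence without it is not claimed. The smallest identical team that has a trap remains to be determined.

## Appendix A. Proof of Lemma 4.3

### A.1. A densest packing lattice is braced

By Mahler's compactness theorem, there is a packing lattice $\Lambda_0$ of least covolume [5]. Put $E_0=E(\Lambda_0)$. Suppose that $a\ne0$ and $\xi\ne0$ satisfy $\xi(e)\,n(e)\cdot a=0$ for all $e\in E_0$.

Apply the map $z\mapsto z+t\xi(z)a$, with $t\ne0$ small and $t\xi(a)\le0$. This does not increase the covolume. By (3.3), the image is a packing lattice whose unit vectors all lie in $\ker\xi$. A slight compression that fixes $\ker\xi$ then gives a packing lattice of smaller covolume. This contradiction shows that $\Lambda_0$ is braced.

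### A.2. Adding unit vectors

Let $W=\operatorname{span}\{\ell_e:e\in E_0\}$. By Section 3.2, there are unit vectors $y_1,\dots,y_m$, with $m\ge0$, such that the $\ell_{y_j}$ form a basis of a complement of $W$. Choose
$$f=\sum_{e\in E_0}\omega_e\ell_e,\qquad\omega_e>0,$$
outside every proper subspace of $W$ spanned by some of the $\ell_e$.

For each positive integer $q$, choose $z_j^q\in q^{-1}\Lambda_0$ with $z_j^q\to y_j$. In a fixed small closed ball of matrices about $0$, minimize $f(X)$ subject to
$$\|(I+X)e\|\ge1\quad(e\in E_0),\qquad\|(I+X)z_j^q\|=1\quad(j\le m).$$

In the limit problem, a feasible $X$ has $\ell_e(X)\ge-C|X|^2$ and $|\ell_{y_j}(X)|\le C|X|^2$. Hence $f(X)\ge c|X|-C|X|^2$, and $0$ is the unique minimizer.

The Mangasarian–Fromovitz condition holds there. Indeed, the equality gradients are independent. Since $\ell_e(I)=1$, there is also a matrix $Y$ with $\ell_e(Y)=1$ and $\ell_{y_j}(Y)=0$ for all $e,j$. Under this condition, slightly perturbed problems have nearby feasible points and locally bounded KKT multipliers [4]. The minimizers $X_q$ therefore tend to $0$.

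Pass to a subsequence with a fixed active set $E_1\subset E_0$ and convergent multipliers. In the limit,
$$f=\sum_{e\in E_1}\mu_e\ell_e+\sum_j\kappa_j\ell_{y_j}.$$
Since $f\in W$, all $\kappa_j$ vanish. By the choice of $f$, the $\ell_e$ with $e\in E_1$ span $W$. They annihilate no rank-one matrix, and together with the $\ell_{y_j}$ they span the dual space. Both properties are open.

For large $q$ in the subsequence, $\Lambda=(I+X_q)\Lambda_0$ is thus a braced packing lattice, and $\Lambda'=q^{-1}\Lambda$ has the required properties. ∎

## Appendix B. Proof of Lemma 4.4

### B.1. Construction

Fix unit vectors $y_0,\dots,y_d$ such that any $d$ of their normals are independent. By compactness, there is $c>0$ such that every $a\in\mathbb C^d$ satisfies $|n(y_j)\cdot a|\ge c|a|$ for at least two indices $j$. Choose neighborhoods $U_j$ of $y_j$ on which $|n-n(y_j)|<c$. Make them small enough that normals taken from any $d$ of them are independent.

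The implicit function theorem gives $\delta>0$ with the following property. If $J$ is a set of $d$ indices and $|z_j-y_j|\le2\delta$ for $j\in J$, then some $x\in\mathbb R^d$ satisfies
$$\|x+z_j\|=1,\qquad x+z_j\in U_j\qquad(j\in J). \tag{B.1}$$
Apply Lemma 4.3 with this $\delta$, and pick $\gamma_j\in\Lambda'$ within distance $\delta$ of $y_j$.

Start with $\Gamma=\Lambda'$, and let $S$ be its set of unit vectors. For every set $J$ of $d$ indices, every $i\in J$ and every $b\in\{0,b_1,\dots,b_d\}$, adjoin a new free generator $m$ to $\Gamma$. Add to $S$ the $d$ elements
$$m+\gamma_i+b,\qquad m+\gamma_j\quad(j\in J\setminus\{i\}) \tag{B.2}$$
and their negatives. Define $\Phi m$ by (B.1), so that these elements have unit images.

### B.2. There are no additive flexes

Let a homomorphism $v:\Gamma\to\mathbb C^d$ satisfy (4.1). On $\Lambda'$ it is given by a matrix, which vanishes by Lemma 4.3. The $d$ independent normals in (B.2) then give $v(m)=0$ for each new generator. Thus $v=0$.

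In particular, no nonzero map $x\mapsto\xi(x)a$ is a flex, so the framework is braced.

### B.3. There are no exponential flexes

Let $v(x)=\chi(x)a$ satisfy (4.1), where $a\in\mathbb C^d\setminus\{0\}$ and $\chi:\Gamma\to\mathbb C\setminus\{0\}$ is a homomorphism. Then $\chi(s)=1$ whenever $n_s\cdot a\ne0$.

Choose $i\ne j$ such that $n\cdot a\ne0$ throughout $U_i\cup U_j$, and a set $J$ containing both. By (B.2),
$$\chi(\gamma_i+b-\gamma_j)=1\quad\text{for }b=0,b_1,\dots,b_d.$$
Hence $\chi=1$ on $\Lambda'$. Each new generator $m$ has an element $s$ in (B.2) with $n_s\cdot a\ne0$, so $\chi(m)=1$ as well. Thus $\chi\equiv1$.

### B.4. All flexes are constant

By Lemma 4.2, the complex flexes modulo constants form a finite-dimensional space. Translations by $\Gamma$ act on it and commute. If this space is nonzero, it has a common eigenvector. There are then a nonconstant flex $v$ and a homomorphism $\chi$ such that $v(\cdot+\gamma)-\chi(\gamma)v$ is constant for every $\gamma$.

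If $\chi\equiv1$, then $v-v(0)$ is a nonzero additive flex, contrary to B.2. If $\chi(\gamma)\ne1$ for some $\gamma$, then $v(\cdot+\gamma)-v$ is a nonzero flex of the form $\chi(\cdot)a$, contrary to B.3. ∎

## Appendix C. Proof of Theorem 4.5

Assume that $B$ has no continuous symmetry.

### C.1. Dimension at least three

Take the framework of Lemma 4.4. By Lemma 4.2, a large ball $D\subset\Gamma$ about $0$ carries only constant flexes. We take $D$ to contain a basis of $\Lambda$ and a point outside $\Lambda$. Every flex on $D+\Lambda$ is then constant, because translates of $D$ by basis vectors overlap.

The set $D+\Lambda$ is a union of finitely many cosets $C_1,\dots,C_M$ of $\Lambda$. Let $\mathcal F$ be the space of maps on $D+\Lambda$ that satisfy (4.1) for $s\in E(\Lambda)$. It is finite-dimensional by Lemma 4.2, and it is invariant under translation by $\Lambda$.

A *link* is a pair $(x,x+s)$ in $D+\Lambda$ with $s\in S\setminus E(\Lambda)$. Its ends lie in different cosets. An element of $\mathcal F$ that satisfies (4.1) on every link is constant.

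**Choosing links.** We select links one at a time and attach two rays in $\mathbb R^d$ to each. Suppose that a nonconstant $v\in\mathcal F$ satisfies the links selected so far. It violates some link $(x,x+s)$. The function
$$\lambda\mapsto n_s\cdot\bigl(v(x+s+\lambda)-v(x+\lambda)\bigr)$$
is a nonzero member of a finite-dimensional, translation-invariant space of functions on $\Lambda$. There is therefore a finite set on every translate of which it takes a nonzero value. So we may choose a violated link $(x,x+s)$ with $\Phi x$ arbitrarily far from all earlier rays.

Put $P=\Phi x$, $P'=\Phi(x+s)$ and $\nu=n_s/|n_s|$. We assign two rays:

- to the coset of $x$, a ray from $P-R\nu$ with a direction $\theta$ such that $\theta\cdot\nu<0$;
- to the coset of $x+s$, a ray from $P'+R\nu$ with a direction $\theta'$ such that $\theta'\cdot\nu>0$.

We require that the directions be new, and that the rays stay farther than $H=2R+\operatorname{diam}B$ from all earlier rays. This is possible because $d\ge3$. Indeed, seen from a point far from a given ray, the directions that come within distance $H$ of it lie in a thin neighborhood of a great circle.

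Each selection lowers the dimension of the subspace of $\mathcal F$ that satisfies the selected links. After finitely many steps, only constants remain. In particular, every coset has received a ray.

**Joining the rays.** Cut off all rays at a sphere of large radius $\rho$. After scaling by $1/\rho$, their endpoints converge to distinct points of the unit sphere. Since $d\ge3$, the limit points belonging to each coset can be joined by arcs that otherwise lie outside the closed unit ball, with the arcs of different cosets disjoint.

Scale these arcs back and attach them to the rays by segments of length $o(\rho)$. For large $\rho$, we obtain connected skeletons $T_1,\dots,T_M$. Points of different skeletons are farther than $H$ apart, except on the two rays of one link.

**The packing.** Take the grain in $\Phi(C_i)$ with skeleton $T_i$, for each $i$. Overlaps could occur only between a point $y$ near the first ray of a link and a point $y'$ near its second ray. But
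$$n_s\cdot(y-P)\le0\le n_s\cdot(y'-P'),$$
so $\|y'-y\|\ge n_s\cdot(y'-y)\ge1$. The union of the grains is therefore a finite packing. It contains the contact $P,P'$ of every selected link.

A flex of this packing extends, grain by grain, to an element of $\mathcal F$. That element satisfies the selected links, so it is constant. ∎

### C.2. Dimension two

In the plane, the skeletons above might have to cross. We use two grains instead.

**Triangular lattices.** For every unit vector $a$, there is a unit vector $b$ with $\|a-b\|=1$. The vectors $\pm a,\pm b,\pm(a-b)$ divide the plane into six cones. Each cone is spanned by a lattice basis $a',b'$ with $\|a'\|=\|b'\|=\|a'-b'\|=1$. For integers $i\ge j\ge1$,
$$\|ia'+jb'\|=\|(i+j)a'-j(a'-b')\|>i.$$
So $\mathbb Za+\mathbb Zb$ is a packing lattice with exactly six unit vectors. It is braced, because a nonzero linear form vanishes on at most one of the three directions.

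Let $a(\theta)$ move around $\partial B$ with nonzero speed. By the implicit function theorem, $b$ locally follows as a $C^1$ function of $\theta$. Define $X(\theta)\neq0$ by $Xa=\partial_\theta a$ and $Xb=\partial_\theta b$. Then $y\mapsto Xy$ is a flex.

The lattice can be built from one edge by repeatedly attaching a point through two nonparallel contacts. Its flex space thus has dimension three and is spanned by $X$ and the translations.

Fix one such lattice $\Lambda_1$, with parameter $\theta_1$ and matrix $X_1$. As $B$ has no continuous symmetry, $\ell_a(X_1)\ne0$ on an arc of unit vectors $a$. Countably many lines cannot cover this arc. By Kronecker's theorem, it therefore contains a vector whose integer multiples are dense modulo $\Lambda_1$. Let $\Lambda_2,\theta_2,X_2$ correspond to that vector. Since $\ell_a(X_2)=0$, the matrices $X_1$ and $X_2$ are independent.

**Four contacts.** The affine field $c_2X_2s-c_1X_1s+\beta$ vanishes identically only for $(c_1,c_2,\beta)=0$. We can therefore choose points $s_1,\dots,s_4$ and unit vectors $z_1,\dots,z_4$ such that
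$$G(c_1,c_2,\beta)=\bigl(\|z_l+c_2X_2s_l-c_1X_1s_l+\beta\|-1\bigr)_{l=1}^4$$
has an invertible derivative at $0$. We choose the $s_l$ with distinct first coordinates, and the normals $\nu_l=n(z_l)/|n(z_l)|$ with positive second coordinates.

The image of $\Lambda_2$ in the compact group $\mathbb R^2/\Lambda_1$ is dense. Hence the points of $\Lambda_2$ mapping into any given nonempty open set meet every sufficiently large disc. As $\rho\to\infty$, we can thus choose $x_l\in\Lambda_1$ and $y_l\in\Lambda_2$ with
$$x_l/\rho\to s_l,\qquad y_l-x_l\to z_l.$$

The first skeleton consists of vertical segments descending from the points $x_l-R\nu_l$, joined by a horizontal segment at height $-C\rho$. The second ascends in the same way from the points $y_l+R\nu_l$ to height $C\rho$.

Every point $x\ne x_l$ of the first grain near $x_l$ has $\nu_l\cdot(x-x_l)\le-c$, and the analogous bound holds at $y_l$. For large $\rho$, all pairs from different grains other than the four $(x_l,y_l)$ are therefore at $\|\cdot\|$-distance at least $1+c$.

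Now replace $\theta_i$ by $\theta_i+c_i/\rho$, keeping lattice coordinates fixed, and translate the second grain by $\beta$. The four gaps $\|y_l-x_l\|-1$ converge to $G$ in $C^1$ near $0$. By the inverse function theorem, they vanish at parameters tending to $0$, with an invertible Jacobian. All points move by $o(1)$, so the result is a packing.

**Rigidity.** Up to translation, balls of radius $R$ cut out only finitely many subsets of each lattice. Each subset has a three-dimensional flex space, and this dimension cannot increase under a small deformation. Matching flexes on overlapping balls shows that every flex of a deformed grain is a translation plus a variation of $\theta_i$. The invertible Jacobian leaves only common translations. ∎

## Appendix D. Proof of Theorem 4.6

Suppose that no packing of four robots is rigid, whatever their radii. We show that $B$ is an ellipse.

### D.1. A chain of balls

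For $z\in\partial B$, let $T$ be the positively oriented tangent with $\|T\|=1$. Put $\kappa(z)=T\cdot Dn(z)T>0$.

Place balls of radius $1$ at $\pm z$. Near $0$, the points equidistant from $\pm z$ form a $C^2$ curve $x(\sigma)$ with $x(0)=0$ and $x'(0)=T$. For small $\sigma>0$, the ball centered at $x(\sigma)$ that touches both large balls has radius
$$r(\sigma)=\tfrac12\bigl(\|z+x(\sigma)\|+\|z-x(\sigma)\|\bigr)-1.$$
Uniformly in $z$, we have $r(\sigma)\sim\kappa\sigma^2/2$ and $r'(\sigma)\sim\kappa\sigma$.

There is a unique $\sigma^+\in(0,\sigma)$ with
$$\|x(\sigma)-x(\sigma^+)\|=r(\sigma)+r(\sigma^+).$$
Indeed, the difference of the two sides changes sign, and its derivative in $\sigma^+$ is close to $-1$. Moreover, $\sigma-\sigma^+\sim\kappa\sigma^2$. This gives four mutually touching balls. The smallest radius is a $C^1$ function $r^+(z,r)$ of $z$ and the third radius $r$.

Each small ball touches the large ones with independent normals. Modulo translations, the five contacts involving a large ball therefore allow just one flex, which moves $z$ along $\partial B$ at fixed radii. This flex respects the sixth contact exactly when $\partial_zr^+=0$. By our supposition, $r^+$ is independent of $z$.

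Iterate $r\mapsto r^+$ from a common small radius. The resulting parameters satisfy $\sigma_j\sim1/(\kappa j)$, so $r_j\sim1/(2\kappa j^2)$. The radii $r_j$ do not depend on $z$. Hence **$\kappa$ is constant**.

### D.2. Constant $\kappa$ forces an ellipse

Parametrize $\partial B$ by a periodic $C^2$ curve $\gamma$ with $\det(\gamma,\dot\gamma)=1$. Then $\ddot\gamma=-\psi\gamma$ for a continuous function $\psi$. Put $F=1/\|\dot\gamma\|$. Differentiating $\|\gamma\|=1$ twice gives $\kappa=\psi F^2$.

Define $\varphi$ by $\gamma(\varphi(t))=F(t)\dot\gamma(t)$. Then
$$\dot\varphi=\det\Bigl(F\dot\gamma,\ \frac{d}{dt}(F\dot\gamma)\Bigr)=\psi F^2=\kappa.$$
The tangent turns once per period, so $\kappa=1$. Thus $\psi=F^{-2}$ and
$$\gamma(t+a)=F(t)\dot\gamma(t)$$
for a constant $a$. In particular, $F(t)=\det(\gamma(t),\gamma(t+a))$ is $C^2$. Differentiating twice gives
$$\dot\gamma(t+a)=\dot F\dot\gamma-\gamma/F,\qquad\ddot\gamma(t+a)=(\ddot F-1/F)\,\dot\gamma.$$
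Comparing the last expression with $-\psi(t+a)\gamma(t+a)$ yields
$$\frac{\ddot F(t)}{F(t)}=\frac1{F(t)^2}-\frac1{F(t+a)^2}.$$
Over one period, the right side integrates to zero and the left side to $\int(\dot F/F)^2$. Hence $F$ and $\psi$ are constant, and $\gamma$ is an ellipse. ∎

## Appendix E. Proof of Theorem 5.2

Fix a generic pattern and put $V(p)=\frac12|p-Lg|^2$. By (3.2), along any solution and for every feasible $\bar u$,
$$\dot V\le\nabla V\cdot\bar u+(w-u)\cdot(u-\bar u)\le\nabla V\cdot\bar u+\tfrac14|w-\bar u|^2. \tag{E.1}$$
In particular, $\dot V\le-|u|^2$ when $w=0$.

### E.1. Deadlocks carry large contact forces

At a deadlock $p^*$, the KKT conditions of (2.1) give
$$\nabla V(p^*)=\sum_{\text{contacts }e}\lambda_e\nabla h_e(p^*),\qquad\lambda\ge0. \tag{E.2}$$
Since $p^*\ne Lg$, the contact graph has a component $I$ with at least two robots. Its diameter is bounded independently of $L$, and the blocks $\nabla_iV=p_i^*-Lg_i$ sum to zero over $I$.

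For every nonempty proper subset $J\subset I$, genericity therefore gives
$$\Bigl|\sum_{i\in J}\nabla_iV\Bigr|\ge cL-C.$$
By (E.2), the left side is at most the sum of the $\lambda_e$ over the contacts between $J$ and $I\setminus J$. So, for large $L$ and every $\lambda$ satisfying (E.2), the contacts with $\lambda_e\ge cL$ connect $I$.

The sub-team $I$ is not rigid. Take a flex $v\ne0$ of it with mean zero, and extend it by zero to the other robots. Put $Q_e=D^2h_e(p^*)[v,v]$. By (3.4) and connectedness,
$$\sum_e\lambda_eQ_e\ge cL|v|^2\ge2|v|^2 \tag{E.3}$$
for every $\lambda$ in (E.2), provided $L\ge L_0$. The threshold $L_0$ does not depend on the deadlock.

### E.2. A small pulse lowers $V$

Scale $v$ so that $|v|<\varepsilon$ and $v$ strictly satisfies the constraints of all non-contact pairs. By linear programming duality and (E.3),
$$\min\bigl\{\nabla V(p^*)\cdot\zeta:\ \nabla h_e(p^*)\cdot\zeta+Q_e\ge0\text{ for all contacts}\bigr\}\le-2|v|^2.$$
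Add a small positive multiple of $p^*$ to a minimizer. By (3.1), this gives $\zeta$ with
$$\nabla h_e(p^*)\cdot\zeta+Q_e>0\ \text{ for all contacts},\qquad\nabla V(p^*)\cdot\zeta+|v|^2<0.$$

Apply the perturbation $w=v$ from $p^*$. By (E.2), the initial velocity is $v$. Since $u$ is continuous, $p(t)=p^*+tv+o(t)$, uniformly over all solutions. For each contact,
$$\nabla h_e(p(t))\cdot(v+t\zeta)=t\bigl(Q_e+\nabla h_e(p^*)\cdot\zeta\bigr)+o(t).$$
Hence $\bar u=v+t\zeta$ is feasible for small $t>0$. As $\nabla V(p^*)\cdot v=0$, inequality (E.1) gives
$$\dot V\le t\bigl(|v|^2+\nabla V(p^*)\cdot\zeta\bigr)+o(t)<0.$$

A short pulse followed by $w=0$ thus lowers $V$ along every solution. In particular, $p^*$ is not a local minimizer of $V$ on $\mathcal S$. Since $V$ is nonincreasing for $w=0$, the deadlock is not asymptotically stable.

### E.3. Solutions are bounded

Let $|w|\le1$. Choose $G_0$ so that two robots differing by at least $G_0$ in some coordinate have $h_e\ge1/\alpha$.

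Fix a large $M$. If $|p|$ is large enough, then along some signed coordinate direction there is a slab of width $G_0$ that lies beyond level $M$, contains no robot center, and has a robot beyond it. Move all robots beyond the slab inward at unit speed. This velocity $\bar u$ is feasible, and (E.1) gives
$$\dot V\le-(M-|Lg|)+\tfrac14(1+\sqrt N)^2<0.$$
Every sufficiently high sublevel set $\{V\le V_1\}$ is therefore invariant.

After increasing $L_0$, the filter is inactive on $\{|p-Lg|\le2\}$. There $\dot p=Lg-p+w$, so the ball $\{|p-Lg|\le\varepsilon\}$ is invariant under the $\varepsilon$-dither.

### E.4. Almost sure escape

Take $V_1\ge V(p(0))$ as in E.3, and consider the compact set
$$\Omega=\{p\in\mathcal S:\ V(p)\le V_1,\ |p-Lg|\ge\varepsilon\}.$$
Each $p\in\Omega$ has a pair $(w,\tau)$ for which every solution lowers $V$ during one unit of time. At a deadlock, use E.2. Elsewhere, take $w=0$.

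By the continuity of $u$ and the Arzelà–Ascoli theorem, this decrease persists with a positive margin on a neighborhood of $(p,w,\tau)$. A finite cover of $\Omega$ gives constants $\eta,\pi_0>0$ with the following property. From any state in $\Omega$, the next dither interval lowers $V$ by at least $\eta$ with conditional probability at least $\pi_0$.

Let $m>V_1/\eta$ be an integer. In every block of $m$ intervals, the solution reaches the ball $\{|p-Lg|\le\varepsilon\}$ with conditional probability at least $\pi_0^m$. It therefore reaches the ball almost surely, and by E.3 it remains there. ∎
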